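# The Oracle Complexity of Robust Maximization of Convex Functions over Compact Ambiguity Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem $\max_{x\in X}\min_{d\in\mathcal D}f(x,d)$ over a fixed polytope $X$ of dimension $n\ge2$. The function $f$ is convex in $x$, Lipschitz in both arguments, and given by a first-order oracle. When $\mathcal D$ is a fixed convex body of dimension $m\ge2$, we prove that an $\epsilon$-optimal solution takes $\Theta(\epsilon^{-m-(n-1)/2})$ oracle calls in the worst case. For $m=1$ the same holds up to a power of $\log(1/\epsilon)$. The upper bound is deterministic, and the lower bound applies to randomized algorithms. If $f$ is also convex in $d$, we show that some optimal solution lies on a face of dimension at most $m$, and that the exponent of $1/\epsilon$ falls to $\min\{n,m\}$. If $f$ is affine in $d$ and $\mathcal D$ is a ball of dimension $m\ge 2$, the exponent is $\min\{n,m-1\}/2$.

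## 1 Introduction

We consider the functionally robust optimization problem
$$F^*=\max_{x\in X}F(x),\qquad F(x)=\min_{d\in\mathcal D}f(x,d).\tag{FRO}$$
Here $X\subset\mathbb R^n$ is a polytope with nonempty interior, $n\ge2$, and the ambiguity set $(\mathcal D,\rho)$ is a compact metric space. Every candidate function $f(\cdot,d)$ is convex. With finitely many candidates the problem becomes
$$\max_{x\in X}\ \min_{k\in[K]}f_k(x).\tag{RM}$$
A point $x\in X$ is *$\epsilon$-optimal* if $F(x)\ge F^*-\epsilon$. We distinguish three classes of functions.

- $\mathcal F_{\rm lip}$: $f$ is convex and 1-Lipschitz in $x$, and 1-Lipschitz in $d$.
- $\mathcal F_{\rm cvx}$: in addition, $\mathcal D\subset\mathbb R^m$ is a convex body and $f$ is convex in $d$.
- $\mathcal F_{\rm aff}$: in addition, $f$ is affine in $d$.

A convex body is a compact convex set with nonempty interior, and $|\cdot|$ is the Euclidean norm or the cardinality of a set.

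An algorithm knows $X$ and $\mathcal D$ and learns about $f$ through an oracle. A *first-order oracle*, called at $(x,d)$, returns $f(x,d)$ and a subgradient in $x$. For the last two classes it also returns a subgradient in $d$. An oracle is *local* if it gives the same answer for any two functions that agree in a neighborhood of the query.

We write $\mathrm{Comp}(\mathcal F,\epsilon)$ for the worst-case number of calls needed to find an $\epsilon$-optimal point. Our upper bounds are attained by deterministic algorithms with any first-order oracle. Our lower bounds hold for randomized algorithms with success probability $2/3$ and any local oracle. Only oracle calls are counted. Throughout, $\epsilon$ is sufficiently small, and the constants $c,C$ and all implied constants depend only on $X$ and $\mathcal D$. For (RM) they depend only on $X$.

### 1.1 Motivation

Luo and Mehrotra [12] gave a geometric branch-and-bound method for (RM) and proved that it terminates. They presented it as a step toward (FRO), to be used inside a cutting surface method whose separation problem is $\min_d f(x,d)$. This leaves open what (FRO) costs.

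There are reasons to expect that the dimension $n$ matters little. A single convex function is maximized at a vertex of $X$, at a cost independent of $\epsilon$. For fixed $K$, problem (RM) takes only $O(\log(1/\epsilon))$ calls (Remark 4.1). One might therefore hope that, for an $m$-dimensional ambiguity set, the exponent of $1/\epsilon$ is bounded in terms of $m$ alone. We show that this is true when the separation problem is convex. In general it is false, even for one scalar parameter.

**Example 1.1.** Placing a facility as far as possible from a road $\gamma$ gives $f(x,d)=|x-\gamma(d)|$, where the parameter is scalar and the separation problem is nonconvex. Maximizing the worst expectation of convex payoffs $g_j$ over a convex set of probability vectors gives $f(x,d)=\sum_jd_jg_j(x)$, which is affine in $d$.

### 1.2 Contributions

Let $N(r)$ be the largest number of points of $\mathcal D$ with pairwise distances at least $r$.

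1. For every connected compact $\mathcal D$ with more than one point, we prove
$$c\,N(C\epsilon)\,\big(\epsilon\log\tfrac1\epsilon\big)^{-(n-1)/2}\ \le\ \mathrm{Comp}(\mathcal F_{\rm lip},\epsilon)\ \le\ C\,N(\epsilon/9)\,\epsilon^{-(n-1)/2}.$$
For a convex body of dimension $m\ge2$ the logarithm disappears, and the complexity is $\Theta(\epsilon^{-m-(n-1)/2})$ (Theorems 2.1 and 3.1). The lower bound is our main result.
2. For the same sets $\mathcal D$, an exact solver for the separation problem must still be called $\Omega((\epsilon\log\frac1\epsilon)^{-(n-1)/2})$ times. For (RM) with $K\ge1/\epsilon$ convex 1-Lipschitz candidates, the complexity is $\Theta(K\epsilon^{-(n-1)/2})$ (Corollaries 3.1 and 3.2).
3. We prove a robust maximum principle. If $\mathcal D$ is convex of dimension $m$ and $f$ is continuous and separately quasiconvex, then some optimal solution lies on a face of $X$ of dimension at most $m$ (Theorem 4.1).
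4. Up to one logarithmic factor, the complexity of $\mathcal F_{\rm cvx}$ is $\epsilon^{-\min\{n,m\}}$. When $\mathcal D$ is a ball of dimension $m\ge2$, that of $\mathcal F_{\rm aff}$ is $\epsilon^{-\min\{n,m-1\}/2}$, again up to one logarithmic factor (Theorems 4.2 and 4.3).

### 1.3 Organization of this paper

Section 1.4 reviews related work. Section 2 gives an algorithm for $\mathcal F_{\rm lip}$, and Section 3 proves the lower bound. Section 4 treats convex and affine dependence on the parameter.

### 1.4 Literature review

#### 1.4.1 Robust and reverse convex optimization

Cutting surface methods for semi-infinite programs are surveyed in [6]. Problem (RM) is also known as piecewise convex maximization [18], and it is a reverse convex program with finitely many constraints [7]. Ueing [19] observed that such programs can be solved by enumerating convex programs in which subsets of the constraints are reversed. Bunin [4] gives a modern treatment, and we use this idea in Theorem 4.3.

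Bauer's maximum principle [2] locates the maximum of one convex function at an extreme point. With one reverse convex constraint, a linear program has an optimum on an edge [8]. Theorem 4.1 is a statement of this kind for a continuum of candidates.

#### 1.4.2 Oracle complexity and polyhedral approximation

The local oracle model and lower bounds by hidden perturbations go back to Nemirovski and Yudin [15]. Lower bounds for nonconvex min-max problems, such as [11], concern stationary points in high dimension. We study global solutions in fixed dimension, and we know of no earlier matching bounds for (FRO) in the classes above.

A grid search solves (FRO) with $O(\epsilon^{-m-n})$ calls. A convex body in $\mathbb R^n$ has an $\epsilon$-approximation with $O(\epsilon^{-(n-1)/2})$ facets [5] or vertices [3], and even with that many faces in total [1]. Our algorithm is a sandwich method in the tradition of [16], and its analysis uses Dudley's device of a surrounding sphere [5].

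These approximation bounds are sharp for a ball, so our lower bound would be easy if $X$ were a ball. The difficulty is that a polytope has no curvature. The candidates must simulate a curved boundary of dimension $n-1$ using only one or two parameters. One step of our construction, Lemma 3.2, adapts the random projection estimate in Kaufman's proof of Marstrand's theorem [10].

## 2 A Level-set Method for Lipschitz Dependence on the Parameter

### 2.1 An outline of the method

The inequality $F^*\le t$ holds exactly when the convex sets $\{x\in X:f(x,d)\le t\}$ cover $X$. The method repeats three steps.

1. Choose a level $t$ and a tolerance $\delta$ from the current bounds on $F^*$.
2. For each $d$ in a $\delta$-net of $\mathcal D$, approximate the sublevel set by a polytope.
3. If these polytopes cover $X$, decrease the upper bound. Otherwise an uncovered point increases the lower bound.

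### 2.2 Inner and outer approximation of a sublevel set

Let $B$ be the unit ball and fix $R\ge1$. For a nonempty compact convex set $A\subset RB$, define the surface integral
$$\Psi(A)=\int_{|y|=2R}\operatorname{dist}(y,A)\,dy.$$

**Lemma 2.1.** *If $x\in RB$ and $\operatorname{dist}(x,A)\ge\gamma>0$, then*
$$\Psi(A)-\Psi(\operatorname{conv}(A\cup\{x\}))\ge c(n,R)\,\gamma^{(n+1)/2}.$$

*Proof.* There is a unit vector $v$ with $v^\top(x-a)\ge\gamma$ for all $a\in A$. The ray from $x$ in direction $v$ meets the sphere at a point $y_0$ with $|y_0-x|\ge R$. Put $r=(\gamma R/8)^{1/2}\le R/2$.

For $y$ on the sphere with $|y-y_0|\le r$, write $y-x=\lambda v+w$ with $w\perp v$. Then $\lambda\ge R/2$ and $|w|\le r$, so
$$\operatorname{dist}(y,A)\ge\lambda+\gamma,\qquad |y-x|\le\lambda+r^2/R=\lambda+\gamma/8.$$
The integrand thus drops by at least $7\gamma/8$ on a set of area $\Omega(r^{n-1})$. It increases nowhere. ∎

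**Lemma 2.2.** *Let $g$ be convex and 1-Lipschitz on $X$, and let $t\in\mathbb R$ and $\delta>0$. With $O(1+\delta^{-(n-1)/2})$ first-order calls one can find a possibly empty polytope $Q$ such that*
$$\{x\in X:g(x)\le t\}\subset Q\subset\{x\in X:g(x)\le t+2\delta\}.$$
*The implied constant depends only on $n$ and $\operatorname{diam}X$.*

*Proof.* Let $\Lambda=\{x\in X:g(x)\le t+\delta\}$. A call at $x\in X$ either shows that $x\in\Lambda$, or returns $\xi$ with $\xi^\top y<\xi^\top x$ for all $y\in\Lambda$. If the latter happens with $\xi=0$, we return the empty set. We maintain a polytope $Q\supset\Lambda$, starting from $Q=X$.

*Rounding.* Put $\lambda=\min\{1,\delta/\operatorname{diam}X\}$. If $g(x_0)\le t$, then $\Lambda\supset x_0+\lambda(X-x_0)$. Hence we may return the empty set as soon as $\operatorname{vol}Q<\lambda^n\operatorname{vol}X$.

Until then, use John's theorem [9] to choose affine coordinates with $B\subset Q\subset nB$, and query the $2n$ points $\pm e_i/2$. If one of them, say $x$, is outside $\Lambda$, intersect $Q$ with $\{y:\xi^\top y\le\xi^\top x\}$ and repeat. This removes an open ball of radius $1/4$, which is at least a fraction $(4n)^{-n}$ of the volume.

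After $O(1+\log(1/\lambda))$ calls we have therefore either returned, or found all $2n$ points in $\Lambda$. In the second case let $P$ be their convex hull. After rescaling,
$$B\subset P\subset\Lambda\subset Q\subset RB,\qquad R=2n^{3/2}.$$

*Refinement.* We run stages with $\alpha=2^{-j}\log R$ for $j=1,2,\dots$. A stage starts with $Q\subset e^{2\alpha}P$ and ends when $Q\subset e^\alpha P$. While some $y\in Q\setminus e^\alpha P$ exists, query $x=e^{-\alpha/2}y$.

- If $x\in\Lambda$, replace $P$ by $\operatorname{conv}(P\cup\{x\})$. Since $x\notin e^{\alpha/2}P\supset P+(\alpha/2)B$, the new point has distance at least $\alpha/2$ from the old $P$.
- Otherwise $\xi^\top x>0$, because $0\in\Lambda$. Put $a=\xi/(\xi^\top x)$ and intersect $Q$ with $\{z:a^\top z\le1\}$. The polar $Q^\circ$ becomes $\operatorname{conv}(Q^\circ\cup\{a\})\subset B$. Since $a^\top y\ge1+\alpha/2$ and $|y|\le R$, the point $a$ has distance at least $\alpha/(2R)$ from the old $Q^\circ$.

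By Lemma 2.1, each call decreases $\Psi(P)+\Psi(Q^\circ)$ by $\Omega(\alpha^{(n+1)/2})$. If $P_0,Q_0$ are the sets at the start of the stage, then throughout the stage
$$P_0\subset P\subset e^{2\alpha}P_0,\qquad Q_0^\circ\subset Q^\circ\subset P_0^\circ\subset e^{2\alpha}Q_0^\circ.$$
The total decrease is thus $O(\alpha)$, and the stage takes $O(\alpha^{-(n-1)/2})$ calls.

Stop after the first stage with $(e^\alpha-1)\operatorname{diam}X\le\delta$. In the original coordinates, every point of $Q$ is then within $\delta$ of $P$, so $g\le t+2\delta$ on $Q$. The stage costs form a geometric series, which gives the bound. ∎

### 2.3 The algorithm

**Algorithm 1** (level-set method for (FRO)).

*Initialization.* Choose any $(\hat x,d_0)\in X\times\mathcal D$. With $\Delta=\operatorname{diam}X+\operatorname{diam}\mathcal D$, set $L\leftarrow f(\hat x,d_0)-\Delta$ and $U\leftarrow f(\hat x,d_0)+\Delta$.

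*While $U-L>\epsilon$:*

1. Set $\delta\leftarrow(U-L)/9$ and $t\leftarrow L+4\delta$. Choose a maximal $\delta$-separated set $\mathcal D_\delta\subset\mathcal D$.
2. For each $d\in\mathcal D_\delta$, apply Lemma 2.2 to $f(\cdot,d)$ to obtain $Q_d$.
3. If the sets $Q_d$ cover $X$, set $U\leftarrow L+6\delta$. Otherwise let $\hat x$ be an uncovered point of $X$ and set $L\leftarrow L+3\delta$.

*Return $\hat x$.*

**Theorem 2.1.** *For every compact metric space $\mathcal D$ and every $f\in\mathcal F_{\rm lip}$, Algorithm 1 returns an $\epsilon$-optimal point after $O(N(\epsilon/9)\,\epsilon^{-(n-1)/2})$ calls.*

*Proof.* The inequalities $L\le F(\hat x)$ and $F^*\le U$ hold initially. If the $Q_d$ cover $X$, then $F^*\le t+2\delta=L+6\delta$. An uncovered point satisfies $f(\hat x,d)>t$ on $\mathcal D_\delta$, and hence $F(\hat x)\ge t-\delta=L+3\delta$. So both inequalities are preserved, and each iteration multiplies $U-L$ by $2/3$.

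Every iteration has $\delta>\epsilon/9$ and takes $O(N(\delta)(1+\delta^{-(n-1)/2}))$ calls. Summing over the iterations proves the bound. ∎

## 3 A Lower Bound for Lipschitz Dependence on the Parameter

### 3.1 An outline of the construction

Write $x=(x',x_n)$, and let $h>0$ be small, roughly $\sqrt\epsilon$.

1. We place about $h^{-(n-1)}$ points on the paraboloid $x_n=|x'|^2$. They pass a few tests, each of which inspects one linear image of $x$ of dimension one or two. Every point that passes the tests is within $O(h^2)$ of the paraboloid.
2. One part of $\mathcal D$ carries out the tests. It forces $F\le0$ at points that fail a test.
3. For each chosen point but one, the rest of $\mathcal D$ contains a hidden parameter that forces $F\le0$ near that point. An algorithm must essentially search $\mathcal D$ separately for each point.

Translating and shrinking $X$ can only make the problem easier. We may therefore assume
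$$[-r,r]^n\subset X\subset\tfrac18B$$
for some $r>0$. In this section we set
$$\delta=\frac{h^2}{200n},\qquad\tau=\frac\delta8.$$

### 3.2 Linear tests for a paraboloid

**Definition 3.1.** A *$k$-dimensional test* is a pair $(A,T)$, where $A:\mathbb R^n\to\mathbb R^k$ is linear with norm at most $n$, and $T$ is a nonempty finite subset of the ball of radius $n$ about $0$ in $\mathbb R^k$. The *residual* of a list of tests is $\operatorname{res}(x)=\max_j\operatorname{dist}(A_jx,T_j)$.

The next lemma stores the number $s^2+t^2$ in the position of $(s,t)$ modulo $h$. As with the two hands of a clock, $s$ gives a coarse reading and $t$ gives a fine one. Linear forms can then add up the readings of many pairs of coordinates.

**Lemma 3.1.** *For small $h$ there are a subset $Z\subset X$ of the paraboloid $x_n=|x'|^2$ and at most $n$ two-dimensional tests with the following properties.*

*(a) $|Z|\ge ch^{-(n-1)}$, and $|z'-\tilde z'|\ge h/2$ for distinct $z,\tilde z\in Z$.*

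*(b) Each $T_j$ is $h/2$-separated, and $\operatorname{res}=0$ on $Z$.*

*(c) If $x\in X$ and $\operatorname{res}(x)\le\delta$, then $\big|x_n-|x'|^2\big|\le h^2/100$.*

*Proof.* Let $p=\lfloor(n-1)/2\rfloor$, so that $p+2\le n$. Group the coordinates of $x'$ into pairs $(s_i,t_i)$, $i\le p$. Let $u$ be the remaining coordinate of $x'$ if $n$ is even, and put $u=0$ if $n$ is odd. With $v=s^2+t^2$, define
$$S=\{(s,t):v\le\tfrac1{64},\ s-hv\in h\mathbb Z,\ t-v\in h\mathbb Z\},$$
$$S'=\{u:|u|\le\tfrac18,\ u-u^2\in h\mathbb Z\}.$$
Let $Z$ consist of the points of the paraboloid in $X$ with $(s_i,t_i)\in S$ for all $i$ and $u\in S'$.

(a) On the disc of radius $1/8$, the map $\phi(s,t)=(hv,v)$ is $1/2$-Lipschitz, and $\phi(0)=0$. So $\mathrm{id}-\phi$ is injective and $3/2$-Lipschitz. It maps $S$ into $h\mathbb Z^2$, and therefore $S$ is $h/2$-separated.

For each $w\in h\mathbb Z^2$ with $|w|\le r/(2n)$, the map $w+\phi$ is a contraction of the disc of radius $r/n$ into itself. Its fixed point lies in $S$, so this disc contains $\Omega(h^{-2})$ points of $S$. In the same way, $S'$ is $h/2$-separated and has $\Omega(h^{-1})$ points in $[-r/n,r/n]$. All points of the paraboloid built from these choices lie in $[-r,r]^n$. This proves (a).

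(b) Define the linear forms
$$\alpha(x)=x_n-\sum_it_i-u,\qquad\beta(x)=hx_n-\sum_is_i.$$
Use the $p+2$ tests
$$(s_i,t_i)\in S\quad(i\le p),\qquad(\alpha(x),0)\in h\mathbb Z\times\{0\},$$
$$(u,\beta(x))\in\{(\hat u,\,h\hat u^2+h\ell):\hat u\in S',\ \ell\in\mathbb Z\},$$
with each target set restricted to the disc of radius $n$. The targets are $h/2$-separated. On $Z$ we have $x_n=\sum_iv_i+u^2$, so
$$\alpha=\sum_i(v_i-t_i)+(u^2-u)\in h\mathbb Z,\qquad\beta-hu^2=\sum_i(hv_i-s_i)\in h\mathbb Z.$$

(c) Choose target points within $\delta$ in all the tests. This gives $(\hat s_i,\hat t_i)\in S$ and $\hat u\in S'$. Put $H=\sum_i(\hat s_i^2+\hat t_i^2)+\hat u^2$ and $\zeta=x_n-H$. Then $\big|H-|x'|^2\big|\le n\delta$, and in particular $|\zeta|<1/2$.

By the definitions of $S$ and $S'$, the number $\alpha(x)-\zeta$ is within $(p+1)\delta$ of $h\mathbb Z$. Likewise $\beta(x)-h\hat u^2-h\zeta$ is within $p\delta$ of $h\mathbb Z$. The last two tests now give
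$$\operatorname{dist}(\zeta,h\mathbb Z)\le n\delta,\qquad\operatorname{dist}(h\zeta,h\mathbb Z)\le n\delta.$$
Since $|\zeta|<1/2$, the second inequality yields $|\zeta|\le n\delta/h<h/2$. The first then yields $|\zeta|\le n\delta$. Hence $\big|x_n-|x'|^2\big|\le2n\delta=h^2/100$. ∎

**Numerical Instance 1.** Take $n=3$ and $h=0.01$. The lattice point $w=(0.05,0.05)$ gives $(s,t,x_3)\approx(0.0500560,\,0.0555966,\,0.0055966)$, where $\alpha=\beta=-0.05$. Raising $x_3$ by $0.001$ moves $\alpha$ off the grid $h\mathbb Z$. Raising it by $0.01$ returns $\alpha$ to the grid, but moves $\beta$ off the grid by $h^2$.

A scalar parameter can only carry out one-dimensional tests. These suffice because each target has $O(h^{-2})$ points, which is comparable to the number of distinguishable positions on a segment.

**Lemma 3.2.** *There are $O(\log(1/h))$ one-dimensional tests whose residual vanishes on $Z$ and satisfies*
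$$x\in X,\ \operatorname{res}(x)<\tau\quad\Longrightarrow\quad\big|x_n-|x'|^2\big|\le h^2/100.\tag{1}$$

*Proof.* Fix a test $(A,T)$ from Lemma 3.1. Let $W=\{y\in\mathbb R^2:|y|\le n,\ \operatorname{dist}(y,T)\ge\delta\}$, and fix $y\in W$.

At most one $w\in T$ has $|y-w|<h/4$. Around every other $w$ take the open disc of radius $h/4$. These discs are disjoint, and $|\xi-y|\le2|w-y|$ for $\xi$ in the disc around $w$. Hence
$$\sum_{w\in T}\frac1{|y-w|}\le\frac1\delta+\frac{32}{\pi h^2}\int_{|\xi-y|\le3n}\frac{d\xi}{|\xi-y|}\le\frac{400n}{h^2}.$$
For a uniformly random unit vector $\nu$, the probability that $|\nu^\top(y-w)|<2\tau$ is at most $2\tau/|y-w|$. It follows that
$$\Pr\big[\operatorname{dist}(\nu^\top y,\nu^\top T)<2\tau\big]\le\frac{800n\tau}{h^2}=\frac12.$$

The set $W$ contains a $\tau$-net of itself with $O(h^{-4})$ points. By a union bound, there is a list of $O(\log(1/h))$ directions such that every net point satisfies $\operatorname{dist}(\nu^\top y,\nu^\top T)\ge2\tau$ for some $\nu$ in the list. Every $y\in W$ then satisfies the same inequality with $\tau$ in place of $2\tau$.

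Replace each test $(A,T)$ by the tests $(\nu^\top A,\nu^\top T)$. The new residual vanishes on $Z$. If it is below $\tau$ at $x\in X$, then the old residual is below $\delta$, and Lemma 3.1(c) applies. ∎

The two-dimensional tests also satisfy (1), since $\tau<\delta$.

### 3.3 The hard instances

Put $\eta=h^2/25$. For $\theta\in[0,\eta]^Z$ define
$$b(x)=|x'|^2-x_n-\frac{h^2}{100},\qquad g_\theta(x)=b(x)+\max_{z\in Z}\big(\theta_z-|x'-z'|^2\big)_+.$$
The function $g_\theta$ is the maximum of $b$ and finitely many affine functions. It is convex and 2-Lipschitz on $X$. Write $\bar g$ for $g_\theta$ with $\theta\equiv\eta$.

The sets $\Gamma_z=\{x\in X:|x'-z'|\le h/5\}$ are compact and pairwise disjoint. Outside their union, $g_\theta=b$. On $\Gamma_z$, the function $g_\theta$ depends only on $\theta_z$, and
$$\theta_z=0\ \Rightarrow\ g_\theta=b\text{ on }\Gamma_z,\qquad\theta_z=\eta\ \Rightarrow\ g_\theta(z)=\frac{3h^2}{100}\ge\tau.\tag{2}$$

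**Theorem 3.1.** *If $\mathcal D$ is a connected compact metric space with more than one point, then*
$$\mathrm{Comp}(\mathcal F_{\rm lip},\epsilon)\ge c\,N(C\epsilon)\,\big(\epsilon\log\tfrac1\epsilon\big)^{-(n-1)/2}.$$
*If $\mathcal D\subset\mathbb R^m$ is a convex body and $m\ge2$, then*
$$\mathrm{Comp}(\mathcal F_{\rm lip},\epsilon)=\Theta\big(\epsilon^{-m-(n-1)/2}\big).$$

*Proof.* Let $k=1$ for the first statement and $k=2$ for the second. There is a Lipschitz map $\sigma$ of $\mathcal D$ onto $[0,1]^k$. For $k=1$, normalize the distance from a fixed point and use connectedness. For $k=2$, shift, rescale and truncate two coordinates.

We will choose $h\ge\sqrt\epsilon$ below. Repeating tests if necessary, Lemmas 3.1 and 3.2 provide exactly $J$ tests of dimension $k$ whose residual vanishes on $Z$ and satisfies (1). Here $J=\lceil C\log(1/\epsilon)\rceil$ if $k=1$, and $J=n$ if $k=2$.

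*Step 1: candidates that carry out the tests.* For $y\in[-n,n]^k$ let
$$w_j(x,y)=|A_jx-y|+\tau-\operatorname{dist}(y,T_j).$$
This function is convex in $x$. Its minimum over $y$ is $\tau-\operatorname{dist}(A_jx,T_j)$, attained at $y=A_jx$.

We join these functions into one function $G(x,\xi)$, $\xi\in[0,1]^k$. For $\xi_1\le2/3$, set $G(x,\xi)=\bar g(x)$. Divide $[2/3,1]$ into $2J$ equal intervals. When $\xi_1$ lies in interval number $2j$, set $G(x,\xi)=w_j(x,y_j(\xi))$, where $y_j$ maps this strip affinely onto $[-n,n]^k$. On the odd-numbered intervals, interpolate linearly in $\xi_1$.

Then $G$ is convex and $O(1)$-Lipschitz in $x$. It is $O(J)$-Lipschitz in $\xi$, because all the pieces are uniformly bounded. Interpolation creates no smaller values, so
$$\min_\xi G(x,\xi)=\min\{\bar g(x),\ \tau-\operatorname{res}(x)\}.$$

Choose $\kappa=c/J\le1/2$ so that $\kappa G(x,\sigma(d))$ is 1-Lipschitz in $x$ and $1/2$-Lipschitz in $d$. This choice does not depend on $h$. Now fix $h$ by requiring $\kappa\tau=2\epsilon$. Then $h\ge\sqrt\epsilon$ and $h^2=\Theta(\epsilon J)$, which tends to zero with $\epsilon$.

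*Step 2: hidden parameters.* Put $\omega=2\kappa\eta=256n\epsilon$. After replacing $\sigma_1$ by $1-\sigma_1$ if necessary, the set $\{\sigma_1\le1/2\}$ contains a $3\omega$-separated set $E$ with $|E|\ge N(3\omega)/2$. The closed balls $\mathcal D_a$ of radius $\omega$ around the points $a\in E$ are disjoint. For small $\epsilon$ they lie in $\{\sigma_1\le2/3\}$.

Given $Y\subset Z$ and a map $e:Y\to E$, let
$$\theta_z(d)=\min\Big\{\eta,\frac{\rho(d,e(z))}{2\kappa}\Big\}\quad(z\in Y),\qquad\theta_z(d)=\eta\quad(z\notin Y),$$
and define
$$f(x,d)=\kappa\big[G(x,\sigma(d))+g_{\theta(d)}(x)-\bar g(x)\big].$$
If $\sigma_1(d)\le2/3$, then $f(\cdot,d)=\kappa g_{\theta(d)}$. Otherwise $f(\cdot,d)=\kappa G(\cdot,\sigma(d))$. Also $\kappa g_{\theta(d)}(x)$ is $1/2$-Lipschitz in $d$. Hence $f\in\mathcal F_{\rm lip}$, and
$$F(x)=\kappa\min\Big\{\min_dg_{\theta(d)}(x),\ \tau-\operatorname{res}(x)\Big\}.$$

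Suppose $Y=Z\setminus\{z^*\}$. By (2), $F(z^*)=\kappa\tau=2\epsilon$. For $x\notin\Gamma_{z^*}$ we have $\min_dg_{\theta(d)}(x)=b(x)$. By (1), either $\operatorname{res}(x)\ge\tau$ or $b(x)\le0$, so $F(x)\le0$. Thus every $\epsilon$-optimal point lies in $\Gamma_{z^*}$.

*Step 3: counting calls.* The cells $\Gamma_z\times\mathcal D_a$ are compact and pairwise disjoint. The function $f$ differs from $\kappa G(x,\sigma(d))$ only in the cells with $z\in Y$ and $a=e(z)$. In such a cell it is determined by $(z,a)$. A local oracle call therefore answers at most one question of the form "is $z\in Y$ and $e(z)=a$?". Say that $z$ is *hit* when such a question has answer yes.

Choose $e:Z\to E$ and $z^*\in Z$ uniformly and independently. Fix the random choices of an algorithm that makes at most $q$ calls, and run it on the instance with $Y=Z$.

Until $z$ is hit, $e(z)$ is conditionally uniform on the values not yet tried for $z$. While fewer than $|E|/2$ values have been tried, a call hits $z$ with probability at most $2/|E|$. At most $2q/|E|$ points $z$ receive $|E|/2$ or more calls. The expected number of points hit is therefore at most $4q/|E|$.

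This run is independent of $z^*$. If it does not hit $z^*$, it coincides with the run on the instance with $Y=Z\setminus\{z^*\}$. Its output lies in at most one set $\Gamma_z$. The average success probability on the instances with $Y=Z\setminus\{z^*\}$ is consequently at most
$$\frac{4q/|E|+1}{|Z|}.$$
For $|Z|\ge3$, success probability $2/3$ forces
$$q\ge\frac{|E|\,|Z|}{12}\ge c\,N(768n\epsilon)\,(\epsilon J)^{-(n-1)/2}.$$
This proves the first statement. For a convex body we have $N(\epsilon)=\Theta(\epsilon^{-m})$, so the second statement follows from this bound with $J=n$ and from Theorem 2.1. ∎

### 3.4 Exact separation and finitely many candidates

A *separation oracle* is called at a point $x\in X$. It may return anything, provided that it gives the same answer for two functions that agree on $W\times\mathcal D$ for some neighborhood $W$ of $x$. For example, it may return all worst-case parameters at $x$, with their values and subdifferentials. It can simulate any local oracle.

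**Lemma 3.3.** *Let $f_0,f_1,\dots,f_M$ belong to a class, and let $\Gamma_1,\dots,\Gamma_M\subset X$ be disjoint compact sets. Suppose that, for $i\ge 1$, we have $f_i=f_0$ outside $\Gamma_i\times\mathcal D$ and all $\epsilon$-optimal points for $f_i$ lie in $\Gamma_i$. Then at least $2M/3-1$ calls to a separation oracle are needed.*

*Proof.* Fix the random choices and run the algorithm on $f_0$. Its $q$ queries and its output meet at most $q+1$ of the sets $\Gamma_i$. For every other $i$, the run on $f_i$ is identical and fails. Averaging over $i$ gives $(q+1)/M\ge2/3$. ∎

**Corollary 3.1.** *If $\mathcal D$ is connected, compact and has more than one point, the class $\mathcal F_{\rm lip}$ requires $\Omega\big((\epsilon\log\frac1\epsilon)^{-(n-1)/2}\big)$ calls to a separation oracle.*

*Proof.* Fix any $e:Z\to E$ in the proof of Theorem 3.1. Apply Lemma 3.3 to the instance with $Y=Z$ and the instances with $Y=Z\setminus\{z\}$. ∎

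**Corollary 3.2.** *Consider (RM) with $K\ge1/\epsilon$ convex 1-Lipschitz candidates, where each call concerns one candidate. Its complexity is $\Theta(K\epsilon^{-(n-1)/2})$.*

*Proof.* For the upper bound, run Algorithm 1 with $\mathcal D_\delta=[K]$, starting from $L=F(\hat x)$ and $U=L+\operatorname{diam}X$.

For the lower bound, use the tests of Lemma 3.1. For each $j$, remove from $[-2n,2n]^2$ the disjoint open squares of side $\delta$ centered at the points of $T_j$. Extend the vertical sides of each square until they meet another square or the boundary. This divides the remaining set into $O(h^{-2})$ closed rectangles $\Pi$.

For each $j$ and $\Pi$, include the candidate $\operatorname{dist}(A_jx,\Pi)/n$. All these candidates are at least $\delta/(2n)$ on $Z$. If $\operatorname{res}(x)>\delta$, one of them vanishes at $x$. Take $h^2=C\epsilon$, with $C$ so large that $\delta/(2n)\ge2\epsilon$ and at most $1/(2\epsilon)\le K/2$ candidates have been used.

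Let $E$ be the set of unused indices. Given $e:Y\to E$, let candidate $a\in E$ be $g_\theta/2$, where $\theta_z=0$ if $z\in Y$ and $e(z)=a$, and $\theta_z=\eta$ otherwise. For $Y=Z\setminus\{z^*\}$, we again have $F(z^*)\ge2\epsilon$ and $F\le0$ outside $\Gamma_{z^*}$. Step 3 of Theorem 3.1 applies to the cells $\Gamma_z\times\{a\}$ and gives $q\ge K|Z|/24$. ∎

## 4 Convex and Affine Dependence on the Parameter

### 4.1 A robust maximum principle

In the hard instances above, $f(x,\cdot)$ has many local minima. When the separation problem splits into a few quasiconvex problems, an optimal solution can be found on a low-dimensional face.

**Theorem 4.1.** *Let $\mathcal D$ be a union of compact convex sets $\mathcal D_1,\dots,\mathcal D_K$ of dimensions $m_1,\dots,m_K$ in a Euclidean space. Let $f$ be continuous, quasiconvex in $x$, and quasiconvex in $d$ on each $\mathcal D_i$. Then (FRO) has an optimal solution on a face of $X$ of dimension at most*
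$$\mu=\sum_{i=1}^K(m_i+1)-1.$$

Thus $\mu=m$ for a convex ambiguity set of dimension $m$, and $\mu=K-1$ for (RM).

*Proof.* Let $Y$ be a face of least dimension that contains an optimal solution $x^*$, and suppose $\ell=\dim Y>\mu$. Then $x^*$ is in the relative interior of $Y$, and $F<F^*$ on the relative boundary $\partial Y$.

By compactness, there are finitely many parameters $d_j$ such that the functions $(F^*-f(y,d_j))_+$ have a positive sum on $\partial Y$. Normalize them to continuous weights $\lambda_j(y)$ with sum 1. Assign each $d_j$ to one set $\mathcal D_i$ containing it, and put
$$\pi_i(y)=\sum_{j\text{ assigned to }i}\lambda_j(y)\,(1,d_j).$$
The vector $\pi_i(y)$ lies in a linear space of dimension $m_i+1$, and the first coordinates of these vectors sum to 1. So $\pi=(\pi_1,\dots,\pi_K)$ maps $\partial Y$ continuously into an affine space of dimension $\mu\le\ell-1$.

Radial projection from $x^*$ identifies $\partial Y$ with the sphere $S^{\ell-1}$. By the Borsuk–Ulam theorem [13], a continuous map $S^{\ell-1}\to\mathbb R^{\ell-1}$ takes the same value at two antipodal points. Hence there are $y,\tilde y\in\partial Y$ with $x^*\in[y,\tilde y]$ and $\pi(y)=\pi(\tilde y)$.

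Choose $i$ with $\pi_i(y)=\lambda\cdot(1,d)$ and $\lambda>0$. Then $d$ is a convex combination of points $d_j\in\mathcal D_i$ with $f(y,d_j)<F^*$, so $f(y,d)<F^*$. In the same way $f(\tilde y,d)<F^*$. Quasiconvexity in $x$ gives $f(x^*,d)<F^*$, a contradiction. ∎

### 4.2 Convex dependence

We use the following fact about the center of gravity method [14, 15]. It minimizes a convex function with bounded Lipschitz constant over a fixed convex body to accuracy $\epsilon$ with $O(\log(1/\epsilon))$ first-order calls.

**Theorem 4.2.** *Let $\mathcal D\subset\mathbb R^m$ be a convex body and $k=\min\{n,m\}$. Then*
$$c\,\epsilon^{-k}\le\mathrm{Comp}(\mathcal F_{\rm cvx},\epsilon)\le C\,\epsilon^{-k}\log\tfrac1\epsilon.$$

*Proof.* The faces of $X$ of dimension at most $k$ have an $\epsilon/2$-net with $O(\epsilon^{-k})$ points. At each net point, minimize over $d$ to accuracy $\epsilon/2$. By Theorem 4.1, the point with the largest computed value is $\epsilon$-optimal.

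For the lower bound, translate $\mathcal D$ so that it contains a ball about $0$. Normalize $X$ as in Section 3.1, shrinking it until it lies in a ball of the same radius. Let $\bar x$ and $\bar d$ denote the first $k$ coordinates. Fix a smooth $\varphi:\mathbb R^k\to[0,1]$ that equals 1 for $|y|\le1/2$ and vanishes for $|y|\ge1$. For $z$ in a grid of mesh $3h$ in $[-r,r]^k$, define
$$f_0=\tfrac12\Big(\sqrt{h^2+|\bar x-\bar d|^2}-h\Big),\qquad f_z=f_0+\frac{ah}2\,\varphi\Big(\frac{\bar x-z}h\Big)\varphi\Big(\frac{\bar d-z}h\Big).$$

On the support of the added term we have $|\bar x-\bar d|\le2h$. There the Hessians of $f_0$ in $\bar x$ and in $\bar d$ are at least $I/(24h)$. The added term has gradient $O(a)$ and Hessian $O(a/h)$. Hence all these functions belong to $\mathcal F_{\rm cvx}$ for a small constant $a\le1/10$.

For $f_z$ we have $F(x)=0$ when $|\bar x-z|\ge h$, by taking $\bar d=\bar x$. When $\bar x=z$, considering separately $|\bar d-z|\le h/2$ and $|\bar d-z|>h/2$ gives $F(x)\ge ah/2$. Take $h=4\epsilon/a$ and apply Lemma 3.3 to the sets $\{x\in X:|\bar x-z|\le h\}$. ∎

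### 4.3 Affine dependence

We use Theorem 1.1 of Arya, Arya, da Fonseca and Mount [1]. For fixed $m$ and small $\epsilon$, every convex body of unit diameter in $\mathbb R^m$ is within Hausdorff distance $\epsilon$ of a polytope with $O(\epsilon^{-(m-1)/2})$ faces of all dimensions.

**Theorem 4.3.** *Let $\mathcal D\subset\mathbb R^m$ be a convex body, $m\ge2$, and $k=\min\{n,m-1\}$. Then*
$$\mathrm{Comp}(\mathcal F_{\rm aff},\epsilon)\le C\,\epsilon^{-k/2}\log\tfrac1\epsilon.$$
*If $\mathcal D$ is a ball, then also $\mathrm{Comp}(\mathcal F_{\rm aff},\epsilon)\ge c\,\epsilon^{-k/2}$.*

*Proof.* It suffices to reach accuracy $O(\epsilon)$. Fix affinely independent $d_0,\dots,d_m\in\mathcal D$. Then $f(x,d)=\sum_i\lambda_i(d)f(x,d_i)$, with known bounded coefficients. We give two algorithms and use the cheaper one.

*Exponent $n/2$.* Let $I_i$ be an interval of length $2\operatorname{diam}X$ that contains the range of $f(\cdot,d_i)$. One call suffices to find it. Apply Lemma 2.2 in dimension $n+1$ to $(f(x,d_i)-y)/2$ on $X\times I_i$, with $t=0$ and $\delta=\epsilon$. The lower boundary of the resulting polytope approximates $f(\cdot,d_i)$ uniformly within $4\epsilon$. So $O(\epsilon^{-n/2})$ calls determine $F$ uniformly within $O(\epsilon)$.

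*Exponent $(m-1)/2$.* By [1], followed by a slight shrinking toward an interior point, there is a polytope $\mathcal D'\subset\mathcal D$ at Hausdorff distance $O(\epsilon)$ from $\mathcal D$ with $O(\epsilon^{-(m-1)/2})$ faces. Put
$$g(x,d)=f(x,d)+\epsilon|x|^2,\qquad G(x)=\min_{d\in\mathcal D'}g(x,d).$$
Then $|G-F|=O(\epsilon)$. Let $x^*$ maximize $G$, and let $Y$ be the face of $X$ that contains $x^*$ in its relative interior. Let $E$ be the face of $\mathcal D'$ on which $g(x^*,\cdot)$ is minimal.

Following Ueing's idea [19], we claim that $x^*$ minimizes the convex function $g_E=\max_{d\in E}g(\cdot,d)$ on $Y$. Suppose instead that $g_E(y)<g_E(x^*)=G(x^*)$ for some $y\in Y$. Consider $x^*+\lambda(x^*-y)$, which is in $Y$ for small $\lambda>0$. At this point $g(\cdot,d)>G(x^*)$ for every vertex $d$ of $E$, by convexity. The same holds for the other vertices of $\mathcal D'$, by continuity. This contradicts the maximality of $x^*$.

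Strong convexity now gives $g_E(x)\ge g_E(x^*)+\epsilon|x-x^*|^2$ on $Y$. An $\epsilon^3$-minimizer is therefore within $\epsilon$ of $x^*$. Compute such a minimizer for every pair of faces $(Y,E)$, and return the one with the largest value of $F$. Each pair takes $O(\log(1/\epsilon))$ calls, because $m+2$ calls give $F(x)$, $g_E(x)$ and a subgradient of $g_E$ at $x$.

*Lower bound.* Up to constants, we may take $\mathcal D$ to be the unit ball. Normalize $X$ as in Section 3.1, and let $\bar x$ be the first $k$ coordinates. Put $v(x)=(\bar x,1,0,\dots,0)\in\mathbb R^m$ and $\psi=|v|$. For $z$ in a grid of mesh $9\sqrt\epsilon$ in $[-r,r]^k$, let $\ell_z$ be the tangent affine function of $\psi$ at $\bar x=z$. The functions
$$f_0=\tfrac12\big(\psi+d^\top v\big),\qquad f_z=\tfrac12\big(\max\{\psi,\ell_z+4\epsilon\}+d^\top v\big)$$
belong to $\mathcal F_{\rm aff}$. For $f_z$ we have $F=\frac12(\ell_z+4\epsilon-\psi)_+$, with maximum $2\epsilon$. Since $\psi-\ell_z\ge|\bar x-z|^2/4$ on $X$, Lemma 3.3 applies to the sets $\{x\in X:|\bar x-z|\le4\sqrt\epsilon\}$. ∎

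**Remark 4.1.** If $\mathcal D$ is a fixed polytope, the second algorithm can take $\mathcal D'=\mathcal D$. It then uses $O(\log(1/\epsilon))$ calls and needs no Lipschitz bound in $d$. With $f(x,d)=\sum_kd_kf_k(x)$ on a simplex, this covers (RM) for fixed $K$. That case is essentially Ueing's method.

## 5 Concluding Remarks

The cost of robust convex maximization depends on the shape of the separation problem. If that problem is convex, the exponent of $1/\epsilon$ is at most the dimension of the ambiguity set. If it is only Lipschitz, one scalar parameter already gives the exponent $(n+1)/2$. Approximating a sublevel set separately for every parameter in a net is then optimal in the worst case, up to constants for convex bodies of dimension $m\ge2$ and up to logarithms for $m=1$.

Our bounds are for fixed dimensions, and the hard functions of Section 3 are nonsmooth. We have not determined whether the remaining logarithmic factors are necessary. The exact exponents for smooth functions and for separation oracles also remain open.
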